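# Back to Expectations: Sharp Limits on Learning Stationary Policies with Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cen et al. (2024) call a model $\epsilon$-optimal if no competitor lowers its $k$th-order distribution function by more than $\epsilon$ throughout a window $[a,b]$. They reach every accuracy efficiently for concave problems, and also apply their method to stationary policies in reinforcement learning. We determine how far the guarantee can follow this application, for finite discounted Markov decision processes with returns normalized to $[0,1]$, $k\ge2$ and $0<a\le b<1$.

Maximizing the expected return already achieves accuracy $a(1-b)/(1+a-b)$ for $k=2$ and $a^{k-1}/(k-1)!$ for $k\ge3$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm that outputs a stationary policy improves this by more than a factor depending on $k$, and the factor tends to one as the accuracy tends to zero. For time-dependent Markov policies and $b$ bounded away from one, the best polynomial-time accuracy is of order $(a^k/b)\log(2b/a)$, and an exponential utility attains it. The lower bounds hold for known models with three actions and any fixed discount factor sufficiently close to one, depending on $k$, the window and the accuracy.

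## 1 Introduction

Two policies with the same expected return can carry very different risks. Stochastic dominance compares them without committing to one measure of risk: a policy dominates another if a whole class of utility functions prefers it. A natural goal for risk-averse reinforcement learning (RL) is therefore a policy that no other policy dominates.

Once the objective is not an expectation, it matters what a policy can observe. Three classes appear in this paper.

- *Stationary policies* see the current state. This is the usual class for policy gradient methods in discounted problems.
- *Markov policies* see the current state and the time.
- *History-dependent policies* see the whole past, including the reward collected so far.

### 1.1 Learning policies with stochastic dominance

Cen et al. (2024) turn non-dominance into an optimization criterion. They fix a window $[a,b]$ of thresholds and seek a solution that no competitor beats by more than $\epsilon$ at every threshold in it. For second-order dominance and outcomes concave in the parameter, their algorithm LSD finds one in $\widetilde O(\epsilon^{-2})$ iterations. They also propose a version for stationary policies, LSD-PG, and report that it learns safer behavior than a risk-neutral baseline. Their theorem does not cover this version.

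**Challenges.** The lack of concavity does not by itself rule out a guarantee. The expected return is also non-concave in the policy, yet it can be maximized in polynomial time. Moreover, the criterion is weak. It is met by any policy that nearly optimizes a single threshold, or a single weighted average of thresholds, and the algorithm may choose the weights after seeing the instance. A lower bound must therefore defeat all weightings on one instance. We ask:

> *What is the smallest $\epsilon$ for which an $\epsilon$-optimal policy can be found in polynomial time?*

### 1.2 Our contribution

Let $k\ge2$ and $0<a\le b<1$, and normalize returns to $[0,1]$. The lower bounds below assume $\mathsf P\ne\mathsf{NP}$ and a fixed discount factor sufficiently close to one.

- For stationary policies, the risk-neutral optimum has the best worst-case guarantee on every window, up to a factor depending only on $k$.
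- That guarantee has the sharp leading constant as it tends to zero. For $k\ge3$ it is a guarantee that every policy satisfies.
- For Markov policies, with $b$ bounded away from one, the answer is of order $(a^k/b)\log(2b/a)$. An exponential utility attains it, and the logarithm is necessary.

| Policy class | Best polynomial-time accuracy | Attained by |
|---|---|---|
| Stationary, $k=2$ | $(1-o(1))\,\frac{a(1-b)}{1+a-b}$ as $\min(a,1-b)\to0$ | expected return |
| Stationary, $k\ge3$ | $(1-o(1))\,\frac{a^{k-1}}{(k-1)!}$ as $a\to0$ | any policy |
| Markov, $b\le b_0<1$ | $\Theta_{k,b_0}\big(\frac{a^k}{b}\log\frac{2b}{a}\big)$ | exponential utility |
| History-dependent | every $\epsilon>0$ | state augmentation (standard) |

Section 2 sets up the problem, Section 3 states the results, and Section 4 describes the hard instances. The remaining proofs are in the appendices.

**Notation.** We write $z_+=\max(z,0)$, $\|\cdot\|$ for the supremum norm on $[0,1]$, and $\mathcal P[a,b]$ for the probability measures on $[a,b]$.

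### 1.3 Related works

**Optimization with stochastic dominance.** Dominance constraints on an interval go back to Dentcheva and Ruszczyński (2003), and Dai et al. (2023) give a stochastic gradient solver for them. Haskell and Jain (2013) obtain linear programs for Markov decision processes (MDPs) by imposing dominance on per-step rewards rather than on the return. We know of no published lower bound for the criterion of Cen et al.

**Hardness of policy search.** The closest result is due to Mannor and Tsitsiklis (2011). They show that deciding whether some Markov policy has zero return variance is strongly NP-hard. Our reduction borrows their use of clause and variable states. Their theorem concerns an exact constraint on a non-monotone objective, whereas we obtain matching approximation thresholds for a monotone criterion. For partially observable models, see Lusena et al. (2001) and Vlassis et al. (2012).

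**Utilities that admit dynamic programming.** Exponential utilities are optimized by Markov policies (Howard and Matheson, 1972), which need not be stationary under discounting (Chung and Sobel, 1987). Marthe et al. (2023) show that linear and exponential utilities are essentially the only continuous objectives that a Bellman recursion optimizes exactly. The reason is their invariance under shifts of wealth, and discounting also requires invariance under scaling. Our instances exploit the failure of these two invariances quantitatively, and our bounds apply to all polynomial-time algorithms. Marthe et al. (2025) use exponential utilities as surrogates for tail objectives. General utilities can be handled by adding the accumulated reward to the state (Bäuerle and Rieder, 2014).

## 2 Stochastic Dominance Policy Learning

**Stochastic dominance.** Fix an integer $k\ge2$ and rationals $0<a\le b<1$. Define

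$$\rho(z)=\frac{z_+^{k-1}}{(k-1)!},\qquad F_X(\eta)=\mathbb E\,\rho(\eta-X),\qquad \Omega_k(X,Y)=\max_{\eta\in[a,b]}\big[F_X(\eta)-F_Y(\eta)\big].$$

Here $F_X$ is the $k$th-order distribution function, and smaller values are better. Each $\mu\in\mathcal P[a,b]$ gives a concave nondecreasing utility $u_\mu(x)=-\int\rho(\eta-x)\,d\mu(\eta)$, with

$$\int(F_X-F_Y)\,d\mu=\mathbb E u_\mu(Y)-\mathbb E u_\mu(X).\tag{1}$$

**Policies.** An MDP has finitely many states and actions, an initial state, rational transition probabilities, rational rewards $r(s,A)\in[0,1]$, and a discount factor $\gamma$. The normalized return of a possibly randomized policy $\pi$ is

$$X_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t r(s_t,A_t)\in[0,1].$$

Following Cen et al., a policy $\widehat\pi\in\Pi$ is *$\epsilon$-optimal in the class $\Pi$* if

$$\Omega_k(X_\pi,X_{\widehat\pi})\ge-\epsilon\qquad\text{for all }\pi\in\Pi.\tag{2}$$

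Such a policy exists for every $\epsilon>0$, since a near-minimizer of $F_{X_\pi}(b)$ qualifies. Algorithms output policies as rational tables. A Markov policy is given by finitely many decision rules, the last of which is repeated forever.

**Hardness.** We call $\epsilon$ *hard for $\Pi$* if there is $\gamma_0<1$ such that the following holds for each fixed rational $\gamma\in[\gamma_0,1)$. A polynomial-time algorithm that finds an $\epsilon$-optimal policy in $\Pi$, for every MDP with discount factor $\gamma$ and at most three actions per state, implies $\mathsf P=\mathsf{NP}$. A randomized one with success probability $2/3$ implies $\mathsf{RP}=\mathsf{NP}$. The constant $\gamma_0$ may depend on $k,a,b,\epsilon$, but not on the size of the MDP.

## 3 The Best Accuracy in Polynomial Time

### 3.1 Stationary policies

Define the *risk-neutral accuracy*

$$\epsilon_{\rm rn}=\begin{cases}\dfrac{a(1-b)}{1+a-b},&k=2,\\[2mm]\dfrac{a^{k-1}}{(k-1)!},&k\ge3.\end{cases}$$

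**Theorem 1.** *Let $k\ge2$ and $0<a\le b<1$.*

1. *Every policy that maximizes the expected return is $\epsilon_{\rm rn}$-optimal, even against history-dependent competitors. For $k\ge3$, every policy is.*
2. *For each $\delta\in(0,1)$ there is $\epsilon_0(k,\delta)>0$ such that $(1-\delta)\epsilon_{\rm rn}$ is hard for stationary policies on every window with $\epsilon_{\rm rn}\le\epsilon_0(k,\delta)$.*
3. *There is $C_k$ such that $\epsilon_{\rm rn}/C_k$ is hard for stationary policies on every window.*

We note three consequences.

- Linear programming finds a stationary policy with maximal expected return. Part 1 is therefore a polynomial-time upper bound matching parts 2 and 3.
- The model is known, so the lower bound also covers algorithms that sample trajectories. Unless $\mathsf{RP}=\mathsf{NP}$, tabular LSD-PG cannot reach every fixed accuracy in polynomial time, whatever its step sizes, batch sizes or regularization.
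- Fix any window $0<a\le b$ and let rewards range over $[0,B]$. By rescaling part 2, every $\epsilon<a^{k-1}/(k-1)!$ is hard once $B$ is a large enough constant. Every policy achieves $\epsilon=a^{k-1}/(k-1)!$.

### 3.2 Markov policies

Access to the time step improves the accuracy when $b/a$ is large.

**Theorem 2.** *Let $k\ge2$ and $b_0<1$. There is $C=C(k,b_0)$ such that the following holds for all $0<a\le b\le b_0$, with*

$$\epsilon_{\rm exp}=\frac{a^k}{b}\log\frac{2b}{a}.$$

1. *Dynamic programming with an exponential utility finds a Markov policy that is $C\epsilon_{\rm exp}$-optimal, even against history-dependent competitors. Its running time is polynomial in the input size and $1/(1-\gamma)$.*
2. *The accuracy $\epsilon_{\rm exp}/C$ is hard for Markov policies.*

The restriction on the output policy is essential in both theorems. To see this, truncate the return at a time $H$ with $\gamma^H\le\epsilon/2$, and round each of its terms down to a multiple of $\epsilon/(2H)$. The result $\widetilde X$ satisfies $\widetilde X\le X\le\widetilde X+\epsilon$. Dynamic programming over the state, time and rounded sum minimizes $\mathbb E\rho(b-\widetilde X)$. This standard augmentation gives an $\epsilon$-optimal history-dependent policy in time polynomial in the input size, $1/\epsilon$ and $1/(1-\gamma)$.

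## 4 Hard Instances

At any time, the return has the form $W+SY$. Here $W$ is the reward already collected, $S$ is the current discount, and $Y$ is the return still to come. A stationary policy need not know $W$ or $S$, while a Markov policy knows $S$. We measure the cost of this ignorance with finite one-player games.

### 4.1 Games with a hidden bit

A *lottery* is a finitely supported random payoff in $[0,1]$. A *stage* consists of:

- a finitely supported random triple $(I,W,S)$, with $I\in\{0,1\}$, $W\ge0$, $S>0$ and $W+S\le1$;
- two continuations, each a lottery or a further stage.

The player selects a continuation and receives $W+SY$, where $Y$ is the payoff of that continuation. A *game* is a finite mixture of finite trees of stages, and the player knows which tree was drawn. Draws at different nodes are independent, and all data are rational.

An *informed* strategy specifies, for each stage and each value of its bit $I$, the probability of selecting continuation 1. It is *blind* if these probabilities do not depend on the bits. A game is *synchronous* if $S$ is deterministic at every stage. With $Y$ now denoting the payoff of a game $G$, set

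$$\operatorname{Val}(G,u)=\max_{\text{informed}}\mathbb E u(Y)-\max_{\text{blind}}\mathbb E u(Y)\ \ge 0.$$

This quantity is linear under mixtures of games and positively homogeneous in $u$.

**Lemma 1.** *If $\inf_{\mu\in\mathcal P[a,b]}\operatorname{Val}(G,u_\mu)>\epsilon$, then $\epsilon$ is hard for stationary policies. If $G$ is synchronous, it is also hard for Markov policies.*

The proof, in Appendix A, passes each bit through relays that preserve it only if the policy nearly satisfies a Boolean formula. The main task is then to build one game that works for all $\mu$.

### 4.2 A stopping game

The sharp constant comes from the following example. All strategies have the same mean, but the bits decide whether the player collects a prize or almost nothing.

**Lemma 2.** *For every rational $\tau\in(0,1/8)$ there are $\alpha\in(0,\tau]$ and a game in which:*

1. *all informed strategies have the same expected payoff;*
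2. *some informed strategy receives exactly $\alpha$ with probability at least $1-2\tau$;*
3. *every blind strategy receives at most $\tau\alpha$ with probability at least $1-2\tau$.*

*Proof.* Choose $L$ with $(1-\tau)^L\le\tau$. Define

$$Q_0=1,\qquad \lambda_j=\tau Q_{j-1},\qquad Q_j=\lambda_jQ_{j-1},\qquad \alpha=\tau^LQ_L.$$

There are $L$ stages, all with $W=0$. At stage $j$ the player is *on time* with probability $\tau$, in which case $(I_j,S_j)=(1,1)$. Otherwise the player is *late*, and $(I_j,S_j)=(0,\lambda_j)$. The player may stop or continue.

Stopping at stage $j$ gives a lottery on $\{z_j,1\}$ with mean $m_j$, where

$$z_j=\alpha/Q_{j-1},\qquad m_j=\tau\prod_{i=j+1}^L\mathbb E S_i.$$

Since $z_j\le\tau^L\le m_j\le\tau$, this lottery exists and equals 1 with probability at most $\tau$. Continuing at stage $L$ gives a Bernoulli$(\tau)$ lottery.

By backward induction, both continuations of stage $j$ have mean $m_j$ under every strategy. This proves claim 1.

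For claim 2, stop at the first on-time stage $j$. Unless there is no such stage or its lottery equals 1, the payoff is $Q_{j-1}z_j=\alpha$.

For claim 3, the stopping index of a blind strategy is independent of the bits. If it stops at $j$, then with probability at least $1-2\tau$ it is late and the lottery equals $z_j$. The payoff is then at most $\lambda_jz_j=\tau\alpha$. If it never stops, the payoff is zero with probability $1-\tau$. ∎

### 4.3 One game for all concave utilities

Let $\mathcal C$ be the set of concave, monotone, 1-Lipschitz functions on $[0,1]$, with either direction of monotonicity allowed. For $u\in\mathcal C$, its height above the chord is

$$v_u(x)=u(x)-(1-x)u(0)-xu(1).$$

**Lemma 3.** *For each $\delta\in(0,1)$ there is a rational $a_0>0$ such that every rational $a\in(0,a_0]$ admits a game $G_a$ with*

$$\operatorname{Val}(G_a,u)\ge v_u(a)-\delta a\qquad\text{for all }u\in\mathcal C.$$

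The stopping game alone does not suffice, because a utility may place a high value on the rare large payoffs of a blind player. After its linear part is removed, however, such a utility must be curved at scales above $a$. Appendix B detects this curvature with two further games. They need only a small share of the mixture, so the leading constant survives. Theorems 1 and 2 are proved in Appendices C and D.

## 5 Conclusion

For stationary policies, the best polynomial-time guarantee under the windowed dominance criterion is, up to constants, that of maximizing the expected return. The constant tends to one in the small-accuracy limit. Time dependence gives a limited improvement, and tracking the accumulated reward removes the barrier.

These are worst-case statements, and they are compatible with the empirical gains reported for LSD-PG. Our constant $\epsilon_0(k,\delta)$ is extremely small. We leave open the case $k=1$, the exact constant for a fixed window, and the thresholds for a prescribed discount factor.

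## Appendix A. Proof of Lemma 1

We use the following form of the PCP theorem (Feige, 1998). Consider formulas in which every clause has three literals on distinct variables and every variable occurs in exactly five clauses. For some rational $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta_0$ fraction of the clauses. Call the latter *far from satisfiable*.

Set $\kappa=\delta_0/6$. Choose $\zeta>0$ with $\operatorname{Val}(G,u_\mu)\ge\epsilon+5\zeta$ for all $\mu$.

**Step 1: one competitor for the whole window.** Let $Y_1,\dots,Y_M$ be the payoffs of the deterministic informed strategies. Expected utility is affine in each choice probability separately, so one of them attains the informed maximum. Let $G'$ be a uniform mixture of at least $M/\zeta$ copies of $G$. It has the same informed and blind maxima as $G$.

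Let $X$ be the payoff of a blind strategy in $G'$. By (1),

$$\max_i\int(F_X-F_{Y_i})\,d\mu\ge\epsilon+5\zeta\qquad\text{for all }\mu\in\mathcal P[a,b].$$

The minimax theorem gives a probability vector $p$ with $F_X-\sum_ip_iF_{Y_i}\ge\epsilon+5\zeta$ on $[a,b]$. Assign deterministic strategies to the copies with frequencies within $\ell_1$ distance $\zeta$ of $p$. Since $0\le F_{Y_i}\le1$ on $[a,b]$, the resulting informed payoff $Y$ satisfies

$$F_X-F_Y\ge\epsilon+4\zeta\quad\text{on }[a,b].\tag{3}$$

**Step 2: a relay.** Take a formula with $n$ variables and $5n/3$ clauses. A relay has two input states, two output states, and one state for each variable, clause and literal. All its rewards are zero.

- Input 0 leads to a uniformly random variable, where the action selects one of its two literals.
- Input 1 leads to a uniformly random clause, where the action selects one of its three literals.
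- At the selected literal, the action selects output 0 or 1.

Under a stationary policy, let $P_i$ be the law of the literal given input $i$. The *overlap* of the relay is $\sum_l\min(P_0(l),P_1(l))$.

Suppose the formula is satisfiable. Variable states can select false literals, and clause states can select true ones. The literal then determines the input, so the relay can implement any binary channel.

Suppose instead that it is far from satisfiable, and fix any stationary policy. For each variable, declare false one literal that its state selects with probability at least $1/2$. Every false literal $l$ has $P_0(l)\ge1/(2n)$ and $P_1(l)\le3/n\le6P_0(l)$. The violated clauses put $P_1$-mass at least $\delta_0$ on false literals. Hence the overlap is at least $\kappa$.

Now connect $T$ relays in series, identifying the outputs of each with the inputs of the next. For a binary channel, consider the difference between the probabilities of output 1 under the two inputs. These differences multiply under composition. If all overlaps are at least $\kappa$, the series therefore has difference at most $(1-\kappa)^T$ in absolute value. Fix $T$ so that this number, times the depth of $G'$, is at most $\zeta$.

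**Step 3: the MDP.** The initial state draws a tree of $G'$. Each stage has an entry state that draws an outcome $(i,w,\sigma)$ of its triple. The process then follows a path of $t=\lceil\log\sigma/\log\gamma\rceil$ states, each with reward $w/(1-\sigma)\in[0,1]$. If $\sigma=1$, then $w=0$ and the path is empty.

The path leads to input $i$ of a series of $T$ relays belonging to that stage. The final output selects the continuation. A lottery draws its value $z$ and enters an absorbing state with reward $z$. All other rewards are zero. For fixed $\gamma$, the MDP has size polynomial in that of the formula.

As $\gamma\to1$ we have $\gamma^t\to\sigma$. The path thus collects normalized reward tending to $w$, and the discount across the whole stage tends to $\sigma$. The game has finitely many outcomes, and the time spent in a relay does not depend on the formula. So there is $\gamma_0<1$, independent of the formula, such that for $\gamma\ge\gamma_0$ the return of every trajectory is within $\zeta$ of its game payoff. The corresponding distribution functions differ by at most $\zeta$ on $[a,b]$, because $\rho$ is 1-Lipschitz on $[-1,1]$.

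**Step 4: deciding the formula.** Run the assumed algorithm. Accept if its output $\widehat\pi$ has a relay with overlap below $\kappa$. By Step 2, a formula that is far from satisfiable is never accepted.

Suppose the formula is satisfiable and all overlaps are at least $\kappa$. The policy $\widehat\pi$ induces an informed strategy in $G'$. Make it blind by using its probabilities for input 0 at every stage. By the choice of $T$, this changes the payoff law by at most $\zeta$ in total variation.

Apply (3) to this blind strategy. Since the formula is satisfiable, a stationary policy $\pi$ implements the informed competitor. Accounting for the three approximation errors gives

$$F_{X_{\widehat\pi}}-F_{X_\pi}\ge\epsilon+\zeta\quad\text{on }[a,b],$$

contradicting (2). So a satisfiable formula is accepted whenever the algorithm succeeds. This proves both the deterministic and the randomized statements.

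If $G$ is synchronous, each relay state can be reached at only one time. Every Markov policy then acts as a stationary one, and the same proof applies. ∎

## Appendix B. Proof of Lemma 3

We first record a one-stage construction. Take lotteries $Z_0,Z_1$ and random pairs $(W_0,S_0),(W_1,S_1)$, called *types*. Draw a fair bit $I$, set $(W,S)=(W_I,S_I)$, and offer the two lotteries. Define

$$g_i=\mathbb E\big[u(W_i+S_iZ_i)-u(W_i+S_iZ_{1-i})\big].$$

Selecting $Z_I$ beats always selecting $Z_{1-i}$ by $g_i/2$. Hence this game has

$$\operatorname{Val}\ge\tfrac12\min(g_0,g_1).\tag{4}$$

Fix $u\in\mathcal C$ and write $v=v_u$. The measure $\nu=-u''$ on $(0,1)$ has mass at most one, and

$$v(x)=\int\big(\min(x,\eta)-x\eta\big)\,d\nu(\eta),\qquad 0\le v(x)\le x.\tag{5}$$

We may assume $\delta$ is rational. Put $\omega=\delta/8$ and $\tau=\omega/1280$. Take $\alpha$ from Lemma 2 and set $\Lambda=1/\alpha\ge8$. Let $x_j=a\Lambda^j$, and let $n$ be largest with $x_{n+1}\le1$. For small $a$ we have $n\ge1$. Define

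$$d_j=v(x_j)-\frac{v(x_{j+1})}{\Lambda}\quad(0\le j\le n),\qquad D=\sum_{j=1}^n8^{-j}d_j.$$

Concavity gives $0\le d_j\le\|v\|$, and (5) gives $d_0\le a$. By telescoping and $1/\Lambda\le\tau$,

$$v(a)=\sum_{j=0}^n\Lambda^{-j}d_j+\Lambda^{-n-1}v(x_{n+1})\le d_0+8\tau D+2^{-n}\|v\|.\tag{6}$$

We build one game for each of the three terms on the right. None of the games depends on $u$.

**Step 1: the stopping game.** Let $G^{(1)}$ be the game of Lemma 2 with its payoff multiplied by $x_1=a/\alpha$, which is done by scaling $S$ at the root. All strategies have the same mean. We may therefore replace $u$ on $[0,x_1]$ by

$$\bar v(x)=v(x)-x\,v(x_1)/x_1.$$

This function satisfies $0\le\bar v(x)\le x$ and $\bar v(a)=d_0$.

To bound its maximum, let $\widehat v(x)=v(x)-xv(x_2)/x_2$. Since $v(x)/x$ is nonincreasing, $\bar v\le\widehat v$ on $[0,x_1]$. The function $\widehat v$ is concave and vanishes at $x_2$. For $x\le x_1$, this gives

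$$d_1=\widehat v(x_1)\ge(1-1/\Lambda)\,\widehat v(x).$$

Thus $\bar v\le2d_1\le16D$.

By Lemma 2, an informed strategy earns at least $(1-2\tau)d_0$ under $\bar v$. Every blind strategy earns at most $\tau a+32\tau D$. Together with (6), this yields

$$\operatorname{Val}(G^{(1)},u)\ge v(a)-3\tau a-40\tau D-2^{-n}\|v\|.\tag{7}$$

**Step 2: a game that recovers $D$.** Let $\theta=4\Lambda/(4\Lambda+1)$, and define two lotteries.

- $Z_0$ equals $\Lambda^{-2}$ with probability $\theta$, and 1 otherwise.
- $Z_1$ equals $\Lambda^{-1}$ with probability $\theta(1/4+1/\Lambda)$, and 0 otherwise.

Their means agree. Hence, for $1\le j\le n$,

$$\mathbb E u(x_{j+1}Z_0)-\mathbb E u(x_{j+1}Z_1)=\theta\,(d_{j-1}-d_j/4).$$

Both types have the form $(W,S)=(0,x_{j+1})$ with $1\le j\le n$. Type 0 draws $j$ with probability $2^{-j}/N_0$, and type 1 with probability $8^{-j}/N_1$, where $N_0,N_1\le1$ are normalizing constants. Call this game $G^{(2)}$. Its gains satisfy

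$$\frac{N_0g_0}{\theta}=\sum_{j=1}^n2^{-j}\Big(d_{j-1}-\frac{d_j}4\Big)=\frac{d_0}2+\frac14\sum_{j=1}^n2^{-j}d_j-2^{-n-1}d_n,$$

$$\frac{N_1g_1}{\theta}=\sum_{j=1}^n8^{-j}\Big(\frac{d_j}4-d_{j-1}\Big)\ge\frac{D-d_0}{8}.$$

Both are at least $\Gamma:=D/8-a-2^{-n}\|v\|$. If $\Gamma>0$, then (4) and $\theta\ge1/2$ give a value of at least $\Gamma/4$. If $\Gamma\le0$, that bound is trivial. Therefore

$$\operatorname{Val}(G^{(2)},u)\ge D/32-a-2^{-n}\|v\|.\tag{8}$$

**Step 3: a game that recovers $\|v\|$.** For an interval $K=[y,z]$, let $K^\circ$ be its closed middle half, and put

$$J(K)=u\Big(\frac{y+z}2\Big)-\frac{u(y)+u(z)}2,\qquad \Delta(K)=u(z)-u(y).$$

The quantity $J(K)$ is the $\nu$-integral of a tent of height $|K|/4$ over $K$. This and the monotonicity of $u$ give

$$\frac{|K|\,\nu(K^\circ)}8\le J(K)\le\frac{|K|\,\nu(\operatorname{int}K)}4,\qquad 2J(K)\le|\Delta(K)|\le1.\tag{9}$$

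Let $\mathcal K$ consist of the intervals $[y_j/2,3y_j/2]$, where $y_j=\frac12(3/5)^j$ and $j\ge0$, together with their reflections about $1/2$. Their middle halves cover $(0,1)$. Each $K\in\mathcal K$ is covered by three middle halves: its own and those of its two neighbors. Let $J^*=\max_{K\in\mathcal K}J(K)$, which exists because $J(K)\le|K|/4$.

Write $\phi(\eta)=\min(\eta,1-\eta)$. We have $\phi\le5|K|/4$ on $K^\circ$ and $\phi\ge|K|/2$ on $K$. By (9),

$$\int_{K^\circ}\phi\,d\nu\le10J(K),\qquad |K|\,\nu(K)\le60J^*.\tag{10}$$

There are $M=O(\log(1/a))$ intervals in $\mathcal K$ of length at least $a$. The others have total length at most $5a$. So (5), (9) and (10) imply

$$\|v\|\le\int\phi\,d\nu\le10MJ^*+13a.\tag{11}$$

The game $G^{(3)}$ draws a uniformly random pair $(K,\xi)$. Here $K\in\mathcal K$ has length at least $a$, and $\xi=\pm2^{-i}$ satisfies $a/4\le|\xi|\le1/4$. There are $M'=O(\log^2(1/a))$ pairs.

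Given the pair, the lotteries are $Z_0=1/2$ and $Z_1\sim\text{Bernoulli}(1/2+\xi)$. Type 0 has $[W,W+S]=K$. For type 1, $[W,W+S]$ is a uniformly random one of 120 equal subintervals of $K$. By (9) and (10), the values of $J$ on these subintervals sum to at most $|K|\nu(K)/480\le J^*/8$. Thus

$$g_0=J(K)-\xi\Delta(K),\qquad g_1\ge\frac{\xi\Delta(K)-J^*/8}{120}.$$

Suppose $J^*\ge a$, and let $K$ attain $J^*$. Then $|K|\ge4a$ and $J^*/|\Delta(K)|\in[a,1/2]$. So some admissible $\xi$ satisfies $J^*/4\le\xi\Delta(K)\le J^*/2$. For this pair, both gains are at least $J^*/960$. All other pairs have nonnegative value, so

$$\operatorname{Val}(G^{(3)},u)\ge\frac{J^*-a}{1920M'}.$$

This bound is trivial when $J^*<a$. By (11), there is an absolute constant $C$ with

$$\operatorname{Val}(G^{(3)},u)\ge\frac{\|v\|}{C\log^3(1/a)}-a.\tag{12}$$

**Step 4: mixing.** Let $G_a$ mix the three games with weights $1-2\omega,\omega,\omega$. From (7), (8), (12) and $v(a)\le a$,

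$$\operatorname{Val}(G_a,u)\ge v(a)-(4\omega+3\tau)a+\Big(\frac\omega{32}-40\tau\Big)D+\Big(\frac{\omega}{C\log^3(1/a)}-2^{-n}\Big)\|v\|.$$

The coefficient of $D$ is zero, and $4\omega+3\tau\le\delta$. Finally, $2^{-n}\le4a^{1/\log_2\Lambda}$, and $\Lambda$ depends only on $\delta$. The coefficient of $\|v\|$ is therefore nonnegative for all sufficiently small $a$. ∎

## Appendix C. Proof of Theorem 1

Write $c=1-b$, so that $\epsilon_{\rm rn}=ac/(a+c)$ when $k=2$.

**Step 1: the upper bound.** Every return satisfies $0\le F_X(a)\le\rho(a)$. This proves part 1 for $k\ge3$.

For $k=2$, let $\widehat\pi$ attain the maximal mean $m$. Convexity gives $F_{X_{\widehat\pi}}(\eta)\le\eta(1-m)$, and $F_{X_\pi}(\eta)\ge(\eta-m)_+$ for every $\pi$. The difference $F_{X_{\widehat\pi}}-F_{X_\pi}$ is thus at most $a(1-m)$ at $a$, and at most $cm$ at $b$. Its minimum on the window is at most

$$\frac c{a+c}\,a(1-m)+\frac a{a+c}\,cm=\epsilon_{\rm rn}.$$

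For the lower bounds, fix $\delta'\in(0,1/(8k))$ and take $a_0=a_0(\delta')$ from Lemma 3. A game that works for a window also works for every subwindow.

**Step 2: the lower bound for $k=2$.** Suppose first that $a,c\le a_0$. For $\mu\in\mathcal P[a,b]$ with mean $\bar\eta$, we have $u_\mu\in\mathcal C$, and (5) gives

$$v_{u_\mu}(a)=a(1-\bar\eta),\qquad v_{u_\mu}(b)=c\bar\eta.$$

Reflect $G_c$ by replacing each $W$ with $1-W-S$ and each lottery $Z$ with $1-Z$. This turns the payoff $Y$ into $1-Y$. Lemma 3, applied to $x\mapsto u_\mu(1-x)$, shows that the reflected game has value at least $c(\bar\eta-\delta')$.

Mix $G_a$ and the reflected game with weights $c/(a+c)$ and $a/(a+c)$. For every $\mu$, the value is at least

$$\frac{ac}{a+c}\big[(1-\bar\eta-\delta')+(\bar\eta-\delta')\big]=(1-2\delta')\epsilon_{\rm rn}.$$

For a general window, enlarge it by replacing $a$ and $c$ with $\min(a,a_0)$ and $\min(c,a_0)$. This increases $1/\epsilon_{\rm rn}=1/a+1/c$ by at most $2/a_0$. The value is then at least

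$$\frac{1-2\delta'}{1+2\epsilon_{\rm rn}/a_0}\,\epsilon_{\rm rn}.$$

Lemma 1 gives part 2 on taking $\delta'$ and then $\epsilon_0$ small. It gives part 3 on fixing $\delta'$ and using $\epsilon_{\rm rn}\le1$.

**Step 3: the lower bound for $k\ge3$.** On $[0,1]$, the utility $u_\mu$ is Lipschitz with constant $\int\rho'\,d\mu$. For $a\le a_0$, Lemma 3 and homogeneity give $\operatorname{Val}(G_a,u_\mu)\ge\int\psi\,d\mu$, where

$$\psi(\eta)=\rho(\eta)-\rho(\eta-a)-a\rho(\eta)-\delta'a\rho'(\eta).$$

For $\eta\ge a$ we have $\rho'(\eta)=(k-1)\rho(\eta)/\eta$ and $\rho(\eta)-\rho(\eta-a)\ge a\rho(\eta)/\eta\ge\rho(a)$. For small $a$ and $a\le\eta\le\sqrt a$, these imply

$$\psi(\eta)\ge\big(1-\sqrt a-(k-1)\delta'\big)\rho(a).$$

For $\sqrt a<\eta\le1$, use $\rho(\eta)-\rho(\eta-a)\ge a\rho'(\eta-a)$ and $\rho(\eta)\le\rho'(\eta)/2$. For small $a$,

$$\psi(\eta)\ge\Big((1-\sqrt a)^{k-2}-\tfrac12-\delta'\Big)a\rho'(\eta)\ge\frac{a^{k/2}}{4(k-2)!}\ge\rho(a),$$

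where the last step uses $k/2<k-1$.

So there is a rational $a_1(k,\delta')\in(0,1)$ such that the value is at least $(1-k\delta')\epsilon_{\rm rn}$ whenever $a\le a_1$. Lemma 1 gives part 2. Replacing $a$ by $\min(a,a_1)$ multiplies $\epsilon_{\rm rn}$ by at least $a_1^{k-1}$, which gives part 3. ∎

## Appendix D. Proof of Theorem 2

Let $R=b/a$, and let $R_0=R_0(k,b_0)$ be a sufficiently large integer. It suffices to treat $R\ge R_0$. Indeed, if $R<R_0$, then $\epsilon_{\rm exp}$ has order $b^{k-1}$. Every policy is $\rho(a)$-optimal, and the lower bound follows from that for the larger window $[b/R_0,b]$.

**Step 1: the upper bound.** Set $\beta=(2k/b)\log R$. Truncating the return at time $H$ changes $e^{-\beta X}$ by at most $\beta\gamma^H$. The truncated expectation is minimized over all policies by the recursion

$$V_H=1,\qquad V_t(s)=\min_A\ e^{-\beta(1-\gamma)\gamma^tr(s,A)}\sum_{s'}P(s'\mid s,A)V_{t+1}(s').$$

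Take $H=O_k(\log(1/a)/(1-\gamma))$ and polynomially many bits of precision. This gives a Markov policy $\widehat\pi$ with

$$\mathbb E e^{-\beta X_{\widehat\pi}}\le\mathbb E e^{-\beta X_\pi}+(\beta a)^k\qquad\text{for every }\pi.$$

Fix $\pi$ and let $f=F_{X_{\widehat\pi}}-F_{X_\pi}$. Suppose $m=\min_{[a,b]}f\ge0$, since otherwise there is nothing to prove. We have $\int_0^\infty e^{-\beta\eta}F_X(\eta)\,d\eta=\beta^{-k}\mathbb E e^{-\beta X}$ and $f\ge-\rho$. Therefore

$$a^k\ge\int_0^\infty e^{-\beta\eta}f(\eta)\,d\eta\ge m\int_a^be^{-\beta\eta}d\eta-\int_0^a\rho(\eta)\,d\eta-\int_b^\infty e^{-\beta\eta}\rho(\eta)\,d\eta.$$

For $R\ge R_0$ we have $\beta a\le1/4$ and $e^{-\beta b}\le1/4$. So the first integral on the right is at least $1/(2\beta)$. The second is at most $a^k$, and the third is at most $e^{-\beta b/2}(2/\beta)^k\le a^k$. Hence $m\le6\beta a^k\le12k\,\epsilon_{\rm exp}$, proving part 1.

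For the lower bound, put

$$h=\frac ak,\qquad N=\Big\lceil\frac{8kb}{h\log_2R}\Big\rceil,\qquad \ell=Nh.$$

For $R\ge R_0$,

$$\frac{8kb}{\log_2R}\le\ell\le\frac{9kb}{\log_2R},\qquad a\sqrt R\le\ell\le\min(b,1-b).\tag{13}$$

We build two synchronous games of the form used in (4). The first handles measures with $\mu([a,\ell])\ge1/2$, and the second handles the rest.

**Step 2: mass near the left endpoint.** For $m\ge1$, let $E_m$ and $O_m$ be Binomial$(m,1/2)$ variables conditioned to be even and odd, respectively. Put $\theta=1/(16N)$, and define two lotteries.

- $kZ_0$ is $O_{k-1}$ with probability $\theta$, and $E_k$ otherwise.
- $kZ_1$ is $E_{k-1}$ with probability $\theta$, and $O_k$ otherwise.

Let $\Phi$ be the distribution function of a sum of $k-1$ independent uniform variables on $[0,1]$. The Irwin–Hall formula gives

$$\sum_j(-1)^j\binom{k-1}{j}\rho(t-j)=\Phi(t),\qquad\sum_j(-1)^j\binom kj\rho(t-j)=\Phi(t)-\Phi(t-1).$$

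With $t=(\eta-w)/h$, it follows that

$$\mathbb E u_\mu(w+aZ_0)-\mathbb E u_\mu(w+aZ_1)=\Big(\frac h2\Big)^{k-1}\int\Big[2\theta\Phi(t)-(1-\theta)\big(\Phi(t)-\Phi(t-1)\big)\Big]d\mu(\eta).$$

Both types have $S=a$. Type 0 has $W=0$. Then $t\ge k$, so $\Phi(t)=\Phi(t-1)=1$ and $g_0=(h/2)^{k-1}/(8N)$.

Type 1 has $W$ uniform on $\{0,h,\dots,(N-1)h\}$, which is admissible by (13). Summed over these values, the differences $\Phi(t)-\Phi(t-1)$ give $\Phi(\eta/h)-\Phi(\eta/h-N)$. This is nonnegative, and it equals one for $\eta\in[a,\ell]$. If $\mu([a,\ell])\ge1/2$, then

$$g_1\ge\Big(\frac h2\Big)^{k-1}\Big(\frac{1-\theta}{2N}-2\theta\Big)\ge\frac{(h/2)^{k-1}}{8N}.$$

By (4), the value is at least $a^k/(C_k\ell)$ for a constant $C_k$.

**Step 3: mass away from the left endpoint.** Put $d=\ell/4$, $\lambda=2^{-k}$, $p=1/(1+\lambda)$ and $n=\lceil b/d\rceil$. Take $Z_0\sim\text{Bernoulli}(p)$, $Z_1=1/2$ and $S=2d$. With $\Delta_j=u_\mu((j+1)d)-u_\mu(jd)$,

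$$\mathbb E u_\mu(jd+2dZ_0)-\mathbb E u_\mu(jd+2dZ_1)=p\,(\Delta_{j+1}-\lambda\Delta_j).$$

Type 0 has $W=0$. Type 1 has $W=jd$, for $0\le j<n$, with probability proportional to $\lambda^{-j}$. These are admissible because $(n+1)d\le b+2d\le1$.

Since $u_\mu$ is constant above $b$, we have $\Delta_n=0$. Telescoping gives

$$g_1=\frac{p\lambda\Delta_0}{\sum_{j<n}\lambda^{-j}}\ge\frac{\lambda^{n+1}\Delta_0}2.$$

Suppose $\mu((\ell,b])\ge1/2$, and let $B=\int_{(\ell,b]}\rho'\,d\mu$. Since $\rho'$ is nondecreasing, $\Delta_0\le d\int\rho'\,d\mu\le2dB$. For $\eta>\ell$ we have $\eta-2d\ge\eta/2$, so

$$\Delta_1\ge2^{2-k}dB\ge2\lambda\Delta_0.$$

Thus $g_0\ge\lambda\Delta_0/2$. Also $\Delta_0\ge\rho(d)/2$, and (13) gives $n\le1+(\log_2R)/(2k)$. By (4), after enlarging $C_k$, the value is at least

$$\frac{\lambda^{n+1}\rho(d)}8\ge\frac{\ell^{k-1}}{C_k\sqrt R}\ge\frac{a^k}{C_k\ell}.$$

The last inequality uses $\ell\ge a\sqrt R$.

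**Step 4: mixing.** The equal mixture of the two games is synchronous. For every $\mu\in\mathcal P[a,b]$, its value is at least

$$\frac{a^k}{2C_k\ell}\ge\frac{a^k\log_2R}{18kC_kb}.$$

Lemma 1 now gives part 2. ∎
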